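# Kendall's tau and its jackknife variance in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multivariate Kendall's tau and its jackknife variance when the dimension $p$ is unrestricted. We prove that the usual lower confidence bound, with a small correction, has the correct asymptotic level uniformly over all dimensions and all distributions, including under serial dependence. No moment or nondegeneracy condition is needed, and the estimator need not be asymptotically normal. We also locate the dimensions at which the normal approximation breaks down. For the multi-lag tau of white noise, the studentised statistic is standard normal, then self-normalised stable, then normal with variance $1/2$, and finally undefined, with transitions at $p/\log n\approx 2.315$, $2.462$ and $2.885$.

## 1 Introduction

The multivariate Kendall's tau $\tau_p$ of Joe (1990) measures how often two observations are ordered in the same way in all $p$ coordinates. Perreault (2022) gave an efficient algorithm for its estimator $\hat\tau_p$ and a lag-window jackknife variance $\hat\sigma_p^2$. Extending Ferguson, Genest and Hallin (2000), he applied them to the length-$p$ windows of a time series. He closed by asking how they behave for large $p$, where both can vanish very quickly. Here we determine which part of jackknife inference survives in every dimension, and where the rest fails.

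Let $(X_i)$ be a stationary $m$-dependent sequence in $\mathbb R^p$, observed for $i\le n$. The case $m=0$ is that of independent observations. The dimension, the lag and the law may all depend on $n$. With coordinatewise inequalities and independent copies $X,X'$ of $X_1$, put
$$w(x,y):=\mathbb 1(x<y)+\mathbb 1(x>y),\quad q(x):=\mathbb E\,w(x,X),\quad \theta:=\mathbb E\,w(X,X'),\quad \tau_p:=\frac{2^{p-1}\theta-1}{2^{p-1}-1}.$$
Pairs that are close in time can bias the estimation of a small $\theta$, so we omit them, as in Theiler (1986). Call $i$ and $j$ *separated*, written $i\perp j$, if $m<|i-j|<n-m$. Each index is separated from $N:=n-2m-1$ others, and nothing is omitted when $m=0$. Let
$$c_i:=\sum_{j\perp i}w(X_i,X_j),\qquad c:=\frac12\sum_ic_i,\qquad \bar c:=\frac{2c}n,\qquad \hat\theta:=\frac{\bar c}N,$$
and obtain $\hat\tau_p$ by substituting $\hat\theta$ for $\theta$. The counts $c_i$ follow from Perreault's algorithm with $O(nmp)$ extra comparisons. Put
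$$S:=c-\mathbb Ec,\qquad V:=\sum_{|i-j|\le m}(c_i-\bar c)(c_j-\bar c).$$
The jackknife variance and the studentised statistic are then
$$\hat\sigma_p^2:=\Big(\frac{2^{p}}{2^{p-1}-1}\Big)^2\frac{V_+}{nN^2},\qquad T:=\frac{\sqrt n(\hat\tau_p-\tau_p)}{\hat\sigma_p}=\frac S{\sqrt{V_+}}.$$

For a fixed nondegenerate law, normal inference rests on Hoeffding (1948), Arvesen (1969) and Sen (1972). For kernels that change with $n$, Hall (1984) and Jammalamadaka and Janson (1986) give conditions for normality. The jackknife is biased upwards (Efron and Stein, 1981) and counts the degenerate part of a U-statistic twice (Cattaneo, Crump and Jansson, 2014). Recently, Le Minh (2026) obtained uniform Gaussian inference for U-statistics of exchangeable arrays under kurtosis and contraction conditions. Such results do not settle the question. The kurtosis of $q(X)$ grows exponentially in $p$ even for independent coordinates, and we show that $\hat\sigma_p^2$, despite its upward bias, can be a vanishing fraction of the variance it estimates.

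We rely instead on the fact that counts are nonnegative. One observation can raise $c$ far above its mean but cannot lower it by much. This restricts the possible limit laws, and all of them err in the same direction.

Section 2 presents the uniform confidence bound, and Section 3 the transitions at $p$ of order $\log n$. The appendices contain a block approximation (Appendix A), the classification of limit laws (Appendix B), a tail inequality (Appendix C) and the analysis of the transitions (Appendix D).

Throughout, $m+1=n^{o(1)}$, and $x\lesssim y$ means $x\le n^{o(1)}y$. We write $G$ for a standard normal variable, $\Phi$ for its distribution function, and $\rightsquigarrow$ for convergence in law.

## 2 Confidence bounds for $\tau_p$

### 2.1 Uniform validity

Let $\mathcal P_n$ be the set of all stationary $m$-dependent laws, in all dimensions $p\ge2$. Fix $\delta\in(0,1/2)$ and put
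$$\rho_n:=n^{\delta-2}+e_n\hat\theta,\qquad e_n:=\begin{cases}n^{\delta-1},&m=0,\\ (\sqrt n\log n)^{-1},&m\ge1.\end{cases}$$

**Theorem 1.** *Let $z\ge1$.*

*(i) We have*
$$\lim_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big(\tau_p<\hat\tau_p-\frac{z\hat\sigma_p}{\sqrt n}-\rho_n\Big)=1-\Phi(z).$$

*(ii) Restrict the supremum to laws with $n^{\delta-2}\le\theta\le n^{-\delta}$ if $m=0$, or with $n^{\delta-2}\le\theta\le n^{-1-\delta}$ if $m\ge1$. Then the limit superior is at most $1-\Phi(z)$ with no correction $\rho_n$.*

The condition $z\ge1$ covers all one-sided confidence levels from $84.2\%$ upwards. The proof of the upper bound uses only that $w$ is symmetric with values in $\{0,1\}$. It therefore also applies to correlation integrals and collision counts.

### 2.2 Validity via the limit laws

Let $h(x):=\min(x^2,|x|)$. For a nonzero finite measure $\mu$ on $[0,\infty]$, define $(L,Q)$ by
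$$\mathbb E\,e^{i(uL+vQ)}=\exp\int\frac{e^{i(ux+vx^2)}-1-iux}{h(x)}\,\mu(dx).\tag{1}$$
The integrand is extended continuously, by $iv-u^2/2$ at $0$ and by $-iu$ at $\infty$.

Concretely, take a Poisson process on $(0,\infty)$ with intensity $\nu:=\mu/h$, independent of $G$. Then $L$ is the compensated sum of its points plus $\mu\{0\}^{1/2}G-\mu\{\infty\}$, and $Q$ is the sum of their squares plus $\mu\{0\}$.

Put $\Delta:=(n^\delta+n^2e_n\theta)/8$ in setting (i) of Theorem 1, and $\Delta:=0$ in setting (ii).

**Proposition 1.** *In either setting, every sequence of laws has a subsequence along which either $\mathbb P(S>\Delta)\to0$, or*
$$(S/b,\ V/b^2)\rightsquigarrow(L,\ Q+\sigma^2)$$
*for some scale $b=b_n>0$, some $\sigma^2\ge0$ and some pair $(L,Q)$ as in (1).*

Thus neither negative jumps nor the chi-squared terms of degenerate U-statistics can appear. The excess $\sigma^2$ is the variance that the jackknife counts twice.

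**Proposition 2.** *Every pair (1) satisfies $\mathbb P(L\ge z\sqrt Q)\le1-\Phi(z)$ for $z\ge1$.*

We deduce this from the validity of the test of Gaffke (2005) for a nonnegative mean, proved by Vlassis and Thomas (2026). Zhu and Duchi (2026) give related tests for nonnegative means.

*Proof of Theorem 1.* On the event in question $\hat\theta>\theta$, so for large $n$ it implies $S>z\sqrt{V_+}+\Delta$. Take any sequence of laws, and a subsequence as in Proposition 1. In the first case the probability tends to zero. In the second, the portmanteau theorem bounds its limit superior by $\mathbb P(L\ge z\sqrt Q)$, and Proposition 2 applies.

Equality in (i) is attained by independent uniform observations on $[0,1]^2$. For these, $\rho_n=o(n^{-1/2})$, while $\hat\sigma_2^2$ has a positive limit and $T\rightsquigarrow G$ by Lemma A.1 with $B=n^{3/2}$. ∎

### 2.3 Sharpness

*The threshold $z=1$.* Let $p=2$ and $m=0$. Draw $X$ uniformly from $[2,3]^2$ with probability $a/n$, and otherwise from the antidiagonal of $[0,1]^2$. Then $(S/n,V/n^2)\rightsquigarrow(\Pi-a,\Pi)$, where $\Pi$ is Poisson with mean $a$. For an integer $j$ and $a$ just below $j-z\sqrt j$, the limiting error probability is at least $\mathbb P(\Pi\ge j)$. By the Edgeworth expansion of the gamma law, this is arbitrarily close to
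$$1-\Phi(z)+\frac{(1-z^2)\Phi'(z)}{3\sqrt j}+O(1/j).$$
Both parts of Theorem 1 therefore fail for every $z\in(0,1)$.

*Upper bounds.* Applied to the kernel $1-w$, the theorem shows that $\hat\tau_p+z\hat\sigma_p/\sqrt n+2e_n$ is a uniformly valid upper bound. This correction does not shrink with $\theta$, and the argument of Bahadur and Savage (1956) shows that it cannot. Take independent observations from any law with bounded support, and move mass $\epsilon/n$ above that support. The law of the sample changes by at most $\epsilon$ in total variation, yet now $\theta\ge\epsilon/n$. So no uniformly valid method can certify that $\theta=o(1/n)$, whereas the uncorrected lower bound works down to $\theta=n^{\delta-2}$.

## 3 Behaviour of $\hat\tau_p$ and $\hat\sigma_p^2$ for large $p$

### 3.1 Three thresholds

Suppose that $p^{-1}\log n\to\lambda\in(0,\infty)$ and that
$$p^{-1}\log\mathbb E\,q(X)^\beta\to\Lambda(\beta),\qquad 1\le\beta\le3.\tag2$$
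This limit exists, possibly as $-\infty$, for the windows of every fixed stationary $m_0$-dependent series. Indeed, $u_p:=\mathbb E\{\mathbb P(X'<X\mid X)^\beta\}$ satisfies $u_{p+m_0+p'}\le u_pu_{p'}$. The same holds with $X'>X$, and Fekete's lemma applies.

Assume that $\Lambda$ is finite and differentiable at $2$, and that $\Lambda(2)>2\Lambda(1)$. Put
$$\lambda_0:=-\frac{\Lambda(1)}2,\qquad \lambda_1:=\sup_{1\le\beta\le2}\Big\{\frac{\beta\Lambda(1)}2-\Lambda(\beta)\Big\}\ge\lambda_0,\qquad \lambda_2:=2\Lambda'(2)-\Lambda(2).$$

**Theorem 2.** *Under these assumptions, the following hold.*

*(a) If $\lambda>\max(\lambda_1,\lambda_2)$, then $T\rightsquigarrow\mathcal N(0,1)$ and $\hat\sigma_p^2/(n\operatorname{Var}\hat\tau_p)\to1$ in probability.*

*(b) If $\lambda_1<\lambda<\lambda_2$, then $\hat\sigma_p^2/(n\operatorname{Var}\hat\tau_p)\to0$ in probability.*

*(c) If $\lambda_0<\lambda<\lambda_1$, then $T\rightsquigarrow\mathcal N(0,1/2)$.*

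*(d) If $\lambda<\lambda_0$, then $\mathbb P(c=0,\ \hat\sigma_p=0)\to1$.*

### 3.2 Multi-lag tau

Let the $X_i$ be the windows of an i.i.d. continuous series, with $m=p-1$. Alternatively, let them be independent vectors with independent continuous coordinates, with $m=0$. In both models $\Lambda(\beta)=-\log(1+\beta)$. Writing $I(\alpha):=\log(1+\alpha)-\alpha/(1+\alpha)$, we find
$$\lambda_0=\tfrac12\log2\approx0.3466,\qquad \lambda_1=I\Big(\frac2{\log2}-1\Big)\approx0.4062,\qquad \lambda_2=I(2)\approx0.4319.$$
All four regimes occur, and the limit in regime (b) can be identified.

**Theorem 3.** *In either model, let $\lambda_1<\lambda<\lambda_2$, and define $\alpha\in(2/\log2-1,\,2)$ by $I(\alpha)=\lambda$. Then $T\rightsquigarrow L/\sqrt Q$, where $\nu(dx)=x^{-1-\alpha}dx$ and $\mu\{0\}=\mu\{\infty\}=0$.*

This is the self-normalised stable law of Logan, Mallows, Rice and Shepp (1973). It is not standard normal (Giné, Götze and Mason, 1997). For sums of independent random exponentials, a transition like the one at $\lambda_2$ is known from Ben Arous, Bogachev and Molchanov (2005). The return to normality at $\lambda_1$ has a different cause: the degenerate part of the U-statistic overtakes its largest linear terms.

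*Autoregressive series.* Theorems 1(i) and 2 extend to the windows of a causal stationary ARMA process whose i.i.d. innovations are integrable with bounded density. Take $p=n^{o(1)}$ and $m=p+\lceil\log^2n\rceil$. Truncating the moving-average representation at lag $\lceil\log^2n\rceil$ makes the windows $m$-dependent, and changes each value by $O(n^{-A})$ in mean, for every $A$. The differences being compared have bounded densities. Hence the counts are unchanged except with probability $O(n^{-A})$, and the moments of $q(X)$ change by $O(n^{-A})$, again for every $A$. In Theorem 1(i), the change in $\theta$ is absorbed by applying the theorem with $\delta/2$.

*Limitations.* Our results are asymptotic, and $m$ must bound the range of dependence. We do not treat the boundary values of $\lambda$, and we identify the limit in regime (b) only for the two models above.

## Appendix A. Block approximation

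In this appendix $w$ is any symmetric kernel with values in $[0,1]$, and $\theta,q,c_i,S,V$ are defined from it as before. Put
$$\xi_i:=Nq(X_i),\qquad \zeta_i:=\xi_i-N\theta,\qquad r(x,y):=w(x,y)-q(x)-q(y)+\theta.$$
Write $r_{ij}:=r(X_i,X_j)$ and $R_i:=\sum_{j\perp i}r_{ij}$. We drop subscripts for generic copies, and moments of kernels refer to independent arguments. Hoeffding's decomposition gives
$$S=\sum_i\zeta_i+\frac12\sum_iR_i,\qquad c_i=\xi_i+R_i+\frac1N\sum_{j\perp i}\zeta_j,\qquad \bar c=N\theta+\frac{2S}n.\tag{A.1}$$

For separated pairs, $\mathbb E\,r_{ij}r_{i'j'}=0$ unless both $i'$ and $j'$ lie within $m$ of $\{i,j\}$. Thus, for any set $\mathcal I$ of indices and any set $\mathcal A$ of separated pairs,
$$\mathbb E\Big(\sum_{\mathcal I}\zeta_i\Big)^2\lesssim|\mathcal I|\,\mathbb E\zeta^2,\qquad \mathbb E\Big(\sum_{\mathcal A}r_{ij}\Big)^2\lesssim|\mathcal A|\,\mathbb Ew^2.\tag{A.2}$$

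Next, $\operatorname{Var}S$ is a sum of at most $n^{3+o(1)}$ covariances, each equal to a nonnegative product moment minus $\theta^2$. Keep only the product moments of identical pairs, and of pairs $\{i,j\},\{i,j'\}$ with $i,j,j'$ mutually separated. For large $n$ this gives
$$\operatorname{Var}S\ge\tfrac13\big(n^2\mathbb Ew^2+n^3\mathbb Eq^2\big)-n^{3+o(1)}\theta^2.\tag{A.3}$$

Fix $\gamma\in(0,1)$, and put $\ell:=\lceil n^{\gamma/100}\rceil$ and $k:=\lfloor n/(\ell+m)\rfloor$. Starting at index $1$, form $k$ blocks of $\ell$ consecutive indices, each followed by a gap of length $m$. The blocks of observations $Y_1,\dots,Y_k$ are i.i.d., and indices in different blocks are separated. Let $Z_a$ be the sum of the $\zeta_i$ over block $a$.

**Lemma A.1.** *Suppose that, for some $B=B_n$,*
$$n\mathbb E\zeta^2+n^2\mathbb Ew^2\lesssim B^2,\qquad \sup\xi\lesssim B,\qquad 1+n\theta\lesssim n^{-\gamma}B.\tag{A.4}$$
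*Then there are numbers $s^2\lesssim n^2\mathbb Ew^2$ such that, for every $b\gtrsim B$ and all fixed $u,v$,*
$$\operatorname{Var}S=k\,\mathbb EZ^2+s^2+o(b^2),\tag{A.5}$$
$$\mathbb E\,e^{i(uS/b+vV/b^2)}=\varphi^k\exp\{(2iv-u^2/2)s^2/b^2\}+o(1),\tag{A.6}$$
*where $\varphi:=\mathbb E\,e^{i(uZ/b+vZ^2/b^2)}$. Relation (A.5) needs only the first condition in (A.4).*

*Proof. Removing the gaps.* For blocks $y,y'$, put $f_j(y,y'):=\sum_{j'\le\ell}r(y_j,y'_{j'})$ and $f:=\sum_{j\le\ell}f_j$. Let
$$R:=\sum_{a<a'}f(Y_a,Y_{a'}),\qquad s^2:=\mathbb ER^2=\tbinom k2\mathbb Ef^2.$$
At most $n^{1+o(1)}/\ell$ indices lie outside the blocks, and at most $n^{2+o(1)}/\ell$ pairs fail to join two different blocks. By (A.2), $s^2\lesssim n^2\mathbb Ew^2$ and
$$\Big\|S-\sum_aZ_a-R\Big\|_2\lesssim B/\sqrt\ell.\tag{A.7}$$
Since $R$ is uncorrelated with the $Z_a$, this proves (A.5).

Define a vector that vanishes outside the blocks and whose entry at position $j$ of block $a$ is
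$$x_{aj}:=\zeta_{aj}+\sum_{a'\ne a}f_j(Y_a,Y_{a'}).$$
By (A.1) and (A.2), its mean squared norm is $\lesssim B^2$, and its mean squared distance from $(c_i-\bar c)_i$ is $\lesssim B^2/\ell$. The quadratic form defining $V$ has norm at most $2m+1$. Therefore
$$\Big\|V-\sum_a\sum_{|j-j'|\le m}x_{aj}x_{aj'}\Big\|_1\lesssim B^2/\sqrt\ell.\tag{A.8}$$

*Absence of large eigenvalues.* Write $\|\cdot\|$ for the norm of a kernel as an operator on $L^2$. Since $r$ is the compression of $w$ to centred functions, $\|r\|\le\|w\|$.

Let $t_0:=n^{-\gamma/3}B$, which exceeds $2N\theta$ for large $n$. The part of $w$ on which both arguments have $\xi\le t_0$ has norm at most $t_0/N$, by Schur's test. The remainder has squared Hilbert–Schmidt norm at most
$$2\,\mathbb E\{q\,\mathbb 1(\xi>t_0)\}\le\frac{8\,\mathbb E\zeta^2}{Nt_0}\lesssim\frac{n^{\gamma/3}B}{n^2}.$$
As $B\gtrsim n^\gamma$, we obtain $n\|r\|\lesssim n^{-\gamma/3}B$. Also, $|r|\le2$ and $\mathbb E\,r(x,X)^2\le2q(x)+2\theta\lesssim B/n$.

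Put $\varepsilon:=n^{-\gamma/4}$. Each $g\in\{f,f_1,\dots,f_\ell\}$ is centred in each argument and is a sum of at most $\ell^2$ copies of $r$. Hence, for large $n$ and all $y$,
$$|g|\le\varepsilon B,\qquad k\|g\|\le\varepsilon B,\qquad k\,\mathbb E\{g(y,Y)^2+g(Y,y)^2\}\le\varepsilon^2B^2.\tag{A.9}$$
By (A.2), also $k^2\mathbb Eg^2\lesssim B^2$. Likewise $k\,\mathbb E\phi^2\lesssim B^2$, where $\phi(Y_a)$ denotes either $Z_a$ or one of the $\zeta_{aj}$.

*The variance estimator.* Let $g,g'$ be two such kernels. Put $F_a:=\sum_{a'\ne a}g(Y_a,Y_{a'})$, and define $F'_a$ from $g'$. We claim that
$$\Big\|\sum_a\phi(Y_a)F_a\Big\|_2+\Big\|\sum_aF_aF'_a-k(k-1)\mathbb Egg'\Big\|_2\lesssim\varepsilon B^2.\tag{A.10}$$
The square of the first norm is $O(k^2\mathbb E\phi^2g^2+k^3\|g\|^2\mathbb E\phi^2)$, which is $\lesssim\varepsilon^2B^4$.

The diagonal part of $\sum_aF_aF'_a$ is $\sum_{a\ne a'}(gg')(Y_a,Y_{a'})$. Conditional means of $gg'$ given one argument are at most $\varepsilon^2B^2/k$ in modulus. The variance of this part is therefore
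$$O\big(k^2\varepsilon^2B^2\,\mathbb E|gg'|+k^2\mathbb E(gg')^2\big)\lesssim\varepsilon^2B^4.$$

The remaining part is the sum of $g(Y_a,Y_{a'})g'(Y_a,Y_{a''})$ over distinct $a,a',a''$. Two such terms can be correlated only in two ways.

- They use the same three indices. There are $O(k^3)$ such products, each with mean at most $(\varepsilon^2B^2/k)\,\mathbb Eg'^2$.
- They have the same set $\{a',a''\}$ and different $a$. There are $O(k^4)$ such products, each with mean at most $\|g\|^2\,\mathbb Eg'^2$.

Both contributions are $\lesssim\varepsilon^2B^4$, which proves (A.10).

Now write the sum in (A.8) as
$$\sum_a\Big(\sum_jx_{aj}\Big)^2-\sum_{|j-j'|>m}\sum_ax_{aj}x_{aj'}.$$
For $|j-j'|>m$, independence gives $\mathbb Ef_jf_{j'}=0$ and $\|\sum_a\zeta_{aj}\zeta_{aj'}\|_2=\sqrt k\,\mathbb E\zeta^2\lesssim\varepsilon B^2$. Applying (A.10) at most $O(\ell^2)$ times, and using $\ell^2\varepsilon\lesssim\ell^{-1/2}$, we get
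$$\Big\|V-\sum_aZ_a^2-2s^2\Big\|_1\lesssim B^2/\sqrt\ell.\tag{A.11}$$

*Asymptotic independence.* As in Hall (1984), write $R/b=\sum_aD_a$ with martingale differences $D_a:=\sum_{a'<a}f(Y_{a'},Y_a)/b$. Put
$$\sigma_a^2:=\mathbb ED_a^2,\qquad \eta_a:=e^{i(uZ_a/b+vZ_a^2/b^2)}-1.$$
Then $\sum_a\sigma_a^2=s^2/b^2$, and both $\sigma_a^2$ and $\mathbb E|\eta_a|^2$ are $\lesssim1/k$. Given $Y_a$, the terms of $D_a$ are independent and centred, so (A.9) yields $\mathbb ED_a^4\lesssim\varepsilon^2/k$.

Let $\mathbb E'$ denote expectation given $Y_1,\dots,Y_{a-1}$. Uniformly in $a$, we have three bounds.

1. By Cauchy–Schwarz, $\mathbb E(|\eta_a|D_a^2+|D_a|^3)\lesssim\varepsilon/k$.
2. The variable $\mathbb E'(\eta_aD_a)$ is a sum of independent centred terms. Its $L^2$ norm is at most $\sqrt k\,\|f\|\,\|\eta_a\|_2/b\lesssim\varepsilon/k$.
3. We have $\mathbb E'D_a^2=b^{-2}\sum_{a',a''<a}H(Y_{a'},Y_{a''})$, with $H(y,y'):=\mathbb E f(y,Y)f(y',Y)$. Its variance is of order at most $b^{-4}\{k\,\mathbb EH(Y,Y)^2+k^2\|f\|^2\mathbb Ef^2\}\lesssim\varepsilon^2/k^2$.

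A second-order Taylor expansion, together with $|1-\varphi|\lesssim k^{-1/2}$, now gives
$$\big\|\mathbb E'\{(1+\eta_a)e^{iuD_a}\}-\varphi\,e^{-u^2\sigma_a^2/2}\big\|_1\lesssim\varepsilon/k.$$
All these factors have modulus at most one. Conditioning successively for $a=k,\dots,1$ therefore shows that
$$\mathbb E\prod_a(1+\eta_a)e^{iuD_a}=\varphi^ke^{-u^2s^2/(2b^2)}+o(1).$$
With (A.7) and (A.11), this proves (A.6). ∎

## Appendix B. Classification of the limit laws

We prove Proposition 1. The kernel $w$ again takes values in $\{0,1\}$.

*Shrinking.* For $t>0$, put
$$\chi(x):=\min\{1,t/(Nq(x))\},\qquad w^*(x,y):=w(x,y)\chi(x)\chi(y).$$
Stars denote quantities built from $w^*$. Except with probability at most $n\mathbb P(\xi>t)$,
$$S=S^*-d,\qquad V=V^*,\qquad\text{where}\quad 0\le d:=\tfrac12nN(\theta-\theta^*)\le n\,\mathbb E\{\xi\mathbb 1(\xi>t)\}.\tag{B.1}$$
The definition of $\chi$ and the inequality $w\le w^{*2}+2(w-w^*)$ give
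$$\min(\xi,t)-n\mathbb P(\xi>t)\le\xi^*\le\min(\xi,t),\qquad n^2\theta\le n^2\mathbb Ew^{*2}+O(d).\tag{B.2}$$

In this appendix, let $t$ be the least number $t\ge1$ with $n\mathbb P(\xi>t)\le1/\log n$, and put $B^2:=\operatorname{Var}S^*$. If $B=0$ or $B=o(\Delta+d)$ along a subsequence, Chebyshev's inequality gives $\mathbb P(S>\Delta)\to0$. We may thus assume that $B>0$ and $\Delta+d=O(B)$.

*Checking (A.4).* Put $\omega:=n\theta$ if $m=0$, and $\omega:=n^{3/2}\theta$ otherwise. Then
$$n\mathbb E\zeta^{*2}+n^2\mathbb Ew^{*2}\le O(B^2)+n^{o(1)}\omega^2.\tag{B.3}$$
For $m\ge1$ this follows from (A.3). For $m=0$ it follows from
$$B^2=n\mathbb E\zeta^{*2}+\tbinom n2\mathbb Er^{*2},\qquad \mathbb Ew^{*2}=\mathbb Er^{*2}+2\mathbb E\zeta^{*2}/N^2+\theta^{*2}.$$

In setting (i), $\Delta=O(B)$ gives $\omega\lesssim B$ and $1+n\theta\lesssim n^{-\delta}B$.

In setting (ii), $\omega^2\le n^{-\delta}n^2\theta$. Then (B.2), (B.3) and $d=O(B)$ give $n^2\theta=O(B^2+B)$. Since $n^2\theta\ge n^\delta$, it follows that $n\sqrt\theta=O(B)$. Hence $\omega\lesssim B$ and $1+n\theta\lesssim n^{-\delta/2}B$.

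This proves the first and third conditions of (A.4) for $w^*$, with $\gamma=\delta/2$. For the second, it suffices to show $t\lesssim B$, and we may suppose that $t>2(1+n\theta)$. Minimality gives $n\mathbb P(\xi\ge t)\ge1/\log n$. On the event $\xi\ge t$, (B.2) gives $\zeta^*\ge t/2$. Thus $t^2\le4n(\log n)\,\mathbb E\zeta^{*2}\lesssim B^2$.

*Choosing the scale.* Apply Lemma A.1 to $w^*$, writing $Z$ for its block sums. By (A.5), $k\mathbb EZ^2+s^2\sim B^2$. Define $b>0$ by
$$k\,\mathbb Eh(Z/b)+s^2/b^2=1.$$
Splitting a block into residue classes modulo $m+1$ gives
$$k\,\mathbb EZ^4\lesssim n\mathbb E\zeta^{*4}+k(\ell\,\mathbb E\zeta^{*2})^2\lesssim B^4.$$
We can therefore choose $0<y\lesssim B$ with $k\mathbb EZ^4/y^2\le B^2/4$. The pointwise inequality
$$Z^2\le b\max(b,y)\,h(Z/b)+Z^4/y^2$$
then gives $b\max(b,y)\ge B^2/2$ for large $n$. Hence $b\gtrsim B$, and (A.6) applies.

*Passing to the limit.* We have $Z/b\ge-\ell n\theta/b$, and this lower bound tends to zero. Along a subsequence, $s^2/b^2\to\sigma^2$, and the measures $k\,h(x)\,\mathbb P(Z/b\in dx)$ converge weakly on $[-1,\infty]$. Their limit $\mu'$ is carried by $[0,\infty]$ and has mass $1-\sigma^2$.

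Since $\mathbb EZ=0$, the quantity $k(\varphi-1)$ converges to the integral in (1) with respect to $\mu'$. By (A.6),
$$(S^*/b,V^*/b^2)\rightsquigarrow(L,Q+\sigma^2),\qquad\text{with }\mu=\mu'+\sigma^2\delta_0.$$
Pass to a further subsequence on which $d/b\to d_0\in[0,\infty]$, and use (B.1). If $d_0=\infty$, then $\mathbb P(S>0)\to0$. Otherwise, add an atom of mass $d_0$ at infinity to $\mu$. ∎

## Appendix C. Tail inequality

Let $E_0,E_1,\dots$ be independent standard exponential variables, independent of $G$. We use the following result, also stated as Theorem 2.1 of Ming et al. (2026).

**Theorem (Vlassis and Thomas, 2026).** *Put $K(x):=\mathbb P(\sum_{i=1}^Mx_iE_i\le\sum_{i=0}^ME_i)$. If $W_1,\dots,W_M$ are independent and nonnegative with means at most one, then $\mathbb P\{K(W)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$.*

**Lemma C.1.** *For $a_1,\dots,a_M>0$ and $z\ge1$,*
$$\mathbb P\Big\{\sum_ia_i(E_i-1)\le-z\Big(\sum_ia_i^2\Big)^{1/2}\Big\}\le1-\Phi(z).$$

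The proof differentiates in the weights, a method used for gamma convolutions by Székely and Bakirov (2003) and Hallman (2024).

*Proof.* Let $W:=\epsilon G+\sum_ia_i(E_i-1)$ with $\epsilon>0$, and put $\sigma^2:=\operatorname{Var}W$. Let $a_0:=\max_ia_i$, and let $g$ be the density of $W+a_0E_0$. We first show that $g''\ge0$ on $(-\infty,-\sigma]$.

The density $g$ is smooth. Since the non-Gaussian part is bounded below, $g''>0$ near $-\infty$. Let $x_0$ be the first zero of $g''$. For $0\le j\le M$, let $g_j$ be the convolution of $g$ with the exponential law of mean $a_j$. Comparing Laplace transforms gives
$$g=g_j+a_jg_j',\qquad (a_0-x)g(x)=\epsilon^2g'(x)+\sum_{j=0}^Ma_j^2g_j'(x).\tag{C.1}$$

Evaluate all functions at $x_0$, where $g'>0$, $g''=0$, $g'''\le0$ and $g_j''>0$. Put $y:=a_0-x_0$ and $v:=\sigma^2+a_0^2$. The identities (C.1) and their first two derivatives yield
$$yg=vg'-\sum_ja_j^3g_j'',\qquad yg'=g+\sum_ja_j^2g_j'',\qquad 2g'=-\epsilon^2g'''+\sum_ja_jg_j''.$$
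By the last equation, the positive weights $\pi_j:=a_jg_j''/(2g')$ sum to at most one. So $A_1:=\sum_j\pi_ja_j\le a_0$ and $A_2:=\sum_j\pi_ja_j^2\ge A_1^2$. Eliminating $g/g'$ from the first two equations gives $y(y-2A_1)=v-2A_2$. Hence
$$y\le A_1+\sqrt{v-A_1^2}\le a_0+\sqrt{v-a_0^2}=a_0+\sigma,$$
where the second inequality uses $A_1\le a_0\le\sqrt{v/2}$. Thus $x_0\ge-\sigma$, as claimed.

Now replace each $a_i$ by $\min(a_i,t)$, and increase $\epsilon$ so that $\sigma$ stays fixed. Let $F_t$ be the resulting distribution function, and let $g$ be the corresponding density above, with $a_0=t$. Laplace transforms show that the derivative of $F_t$ in the square of one maximal weight is $g'/2$. Its derivative in $\epsilon^2$ is $F_t''/2=(g'+tg'')/2$. If $j$ weights equal $t$, then, apart from finitely many $t$,
$$\frac{dF_t(x)}{d(t^2)}=-\frac{jt}2\,g''(x)\le0\qquad(x\le-\sigma).$$
Letting $t$ decrease from $\max_ia_i$ to $0$ gives $\mathbb P(W\le-z\sigma)\le1-\Phi(z)$. Finally, let the initial $\epsilon$ tend to zero. ∎

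*Proof of Proposition 2. Finite support.* Suppose that $\mu$ has finite support in $(0,\infty)$, and put $A:=\int x\,\nu(dx)$. If $x_1,\dots,x_j$ are the Poisson points, then $L=\sum_ix_i-A$ and $Q=\sum_ix_i^2$.

For large $M$, take $M$ independent variables with law $\nu/M$ on $(0,\infty)$ and the remaining mass at zero. Each configuration of nonzero values has probability tending to its Poisson probability. After multiplication by $M/A$, the variables have mean one. On any fixed configuration with $L>z\sqrt Q$, their statistic $K$ tends to
$$\mathbb P\Big(\sum_ix_iE_i\le A\Big)\le1-\Phi(L/\sqrt Q)<1-\Phi(z),$$
by Lemma C.1. The theorem of Vlassis and Thomas therefore bounds the Poisson probability of any finite set of such configurations by $1-\Phi(z)$. Hence
$$\mathbb P(L>z\sqrt Q)\le1-\Phi(z).\tag{C.2}$$

*General case.* Every $\mu$ is a weak limit on $[0,\infty]$ of measures with finite support in $(0,\infty)$. The laws (1) then converge. The event in (C.2) is open, so (C.2) holds for every $\mu$.

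It remains to include equality. If $\nu=0$, the claim is immediate from the Gaussian form of $L$. Otherwise choose $x_0$ with $0<\nu(x_0,\infty)<\infty$, and delete each point above $x_0$ independently with probability $\epsilon$. Let $(L',Q')$ be the pair (1) for the thinned process. With probability at least $1-\epsilon\nu(x_0,\infty)$, nothing is deleted. Then $Q'=Q$, and $L'>L$ because the compensator has decreased. Apply (C.2) to $(L',Q')$ and let $\epsilon\to0$. ∎

## Appendix D. Analysis of the transitions

Below, $\gamma>0$ is a sufficiently small constant. We use the shrunken kernel of Appendix B at various levels $t$. Since $\xi^*\le\xi$, its block sums satisfy
$$\sum_a\mathbb E|Z_a-Z_a^*|\le4d.\tag{D.1}$$

### D.1 Proof of Theorem 2

*Regime (d).* Here $\mathbb Ec\le n^2\theta\to0$.

In the other regimes $\lambda>\lambda_0$. Also $\Lambda(1)<0$, because $2\Lambda(1)<\Lambda(2)\le\Lambda(1)$. Consequently,
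$$1+n\theta\le n^{-\gamma}\,n\sqrt\theta,\qquad \theta^2\le n^{-\gamma}\,\mathbb Eq^2.\tag{D.2}$$

*Regime (c).* Put $B=t:=n\sqrt\theta$. Since $\lambda<\lambda_1$, some $\beta\in[1,2]$ satisfies $n\mathbb E\xi^\beta\le n^{-\gamma}B^\beta$. It follows that
$$n\mathbb P(\xi>t)\le n^{-\gamma},\qquad d\le n^{-\gamma}B,\qquad n\mathbb E\xi^{*2}\le n^{-\gamma}B^2.$$
So (A.4) holds for $w^*$, and both $k\mathbb EZ^{*2}$ and $n^3\theta^{*2}$ are $\lesssim n^{-\gamma}B^2$. By (B.2), (A.3) and (A.5), $s^2\ge B^2/4$ for large $n$. Taking $b=s$ in (A.6) and using (B.1) gives $(S/s,V/s^2)\rightsquigarrow(G,2)$.

*Regimes (a) and (b).* Put $B^2:=n^3\mathbb Eq^2$. As $\lambda>\lambda_1\ge\Lambda(1)-\Lambda(2)$, we have $n^2\theta\le n^{-\gamma}B^2$. By (A.3) and (D.2), $\operatorname{Var}S\ge B^2/4$ for large $n$. Moreover,
$$p^{-1}\log\big(n\mathbb E\xi^\beta/B^\beta\big)\to(1-\beta/2)\lambda+\Lambda(\beta)-\beta\Lambda(2)/2.$$
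This limit vanishes at $\beta=2$, where its derivative is $(\lambda_2-\lambda)/2$. Thus $n\mathbb E\xi^\beta\le n^{-\gamma}B^\beta$ for some $\beta>2$ in regime (a), and for some $\beta\in(1,2)$ in regime (b).

In regime (b),
$$\sum_i\xi_i^2\le\Big(\sum_i\xi_i^\beta\Big)^{2/\beta}=O_{\mathbb P}(n^{-\gamma}B^2).$$
By (A.1) and (A.2), $\sum_i\mathbb E(c_i-\xi_i)^2\lesssim n^{-\gamma}B^2$. Hence $|V|\le(2m+1)\sum_ic_i^2=o_{\mathbb P}(\operatorname{Var}S)$, which is the claim.

In regime (a), put $b^2:=k\mathbb EZ^2$. By (A.5), $b^2\sim\operatorname{Var}S$. Rosenthal's inequality on residue classes gives
$$k\,\mathbb E|Z|^\beta\le n^{o(1)}\big\{n\mathbb E\xi^\beta+k(\ell\,\mathbb E\xi^2)^{\beta/2}\big\}=o(b^\beta).$$
By this Lyapunov condition, $(\sum_aZ_a/b,\sum_aZ_a^2/b^2)\rightsquigarrow(G,1)$. Now shrink at $t=B$. Then $n\mathbb P(\xi>t)\to0$, $d=o(b)$, and (A.4) holds for $w^*$ with $s=o(b)$. By (D.1), (A.6) and (B.1), the pair $(S/b,V/b^2)$ has the same limit. ∎

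### D.2 Proof of Theorem 3

We may take $X_i=(U_i,\dots,U_{i+p-1})$ with independent uniform $U_j$. Then $q(X_i)=\pi_i+\bar\pi_i$, where $\pi_i$ and $\bar\pi_i$ are the products of the $U_j$ and of the $1-U_j$ over window $i$.

*Reduction to block sums.* Define $\alpha_n\to\alpha$ by $pI(\alpha_n)=\log(n/\sqrt p)$. We write $\alpha$ for $\alpha_n$ until limits are taken. Put $y:=e^{-p/(1+\alpha)}$ and $b:=Ny$, so that
$$n\,\mathbb E\pi^\alpha/y^\alpha=\sqrt p.\tag{D.3}$$
Since $2/(1+\alpha)$ and $\lambda$ both stay below $\log2$, we have $\theta=2^{1-p}\le n^{-\gamma}y^2$ and $n\theta\le n^{-\gamma}$.

Shrink at $t=pb$. By (D.3), $n\mathbb E\xi^\alpha\le4\sqrt p\,b^\alpha$. As $\alpha>1.88$, it follows that $n\mathbb P(\xi>t)\to0$ and $d\le4p^{3/2-\alpha}b=o(b)$. Also, (A.4) holds for $w^*$ with $B=b$, and $s=o(b)$. As in regime (a), it suffices to find the limit of $(\sum_aZ_a/b,\sum_aZ_a^2/b^2)$.

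Let $W$ be the sum of $q(X_i)/y$ over one block, so that $Z/b=W-\mathbb EW$. We have $k(\mathbb EW)^2\le\ell n\theta^2/y^2\to0$, so the centring is negligible in the sum of squares. Put $g(x):=e^{i(ux+vx^2)}-1-iux$. It is then enough to show that
$$k\,\mathbb Eg(W)\to C\int_0^\infty g(x)\,x^{-1-\alpha}dx\tag{D.4}$$
for some $C>0$ independent of $u,v$. By scaling, the law of $L/\sqrt Q$ does not depend on $C$.

*Localisation.* The function $\tilde g(x):=g(x)/x$ is bounded and Lipschitz, hence Hölder of order $\alpha-1$. By the symmetry $U\mapsto1-U$,
$$\mathbb Eg(W)=2\sum_{i\le\ell}\mathbb E\{(\pi_i/y)\,\tilde g(W)\}.$$
Put $\varrho:=(1+\alpha)/(2\alpha)<0.77$. Direct integration, and negative correlation for the second bound, give
$$\mathbb E\,\pi_i\pi_j^{\alpha-1}=\varrho^{\min(|i-j|,\,p)}\,\mathbb E\pi^\alpha,\qquad \mathbb E\,\pi_i\bar\pi_j^{\alpha-1}\le\varrho^p\,\mathbb E\pi^\alpha.$$
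Let $J:=\lceil p^{1/3}\rceil$, and let $H_i$ be the sum of $\pi_j/\pi_i$ over the $j$ in the block with $|j-i|\le J$. Replace $W$ by $\pi_iH_i/y$ in the $i$th term above. By (D.3) and the subadditivity of $x^{\alpha-1}$, the total error in $k\mathbb Eg(W)$ is $O\{\sqrt p\,(\varrho^J+\ell\varrho^p)\}=o(1)$.

*Change of measure.* Let $\tilde{\mathbb E}$ refer to the law with density $\pi_i^\alpha/\mathbb E\pi^\alpha$. Under it, the variables $-\log U_j$ in window $i$ are independent exponentials with rate $1+\alpha$. Put $\psi(x):=e^{-\alpha x}g(e^x)$, which decays exponentially at both ends. By (D.3),
$$n\,\mathbb E\{(\pi_i/y)\,\tilde g(\pi_iH_i/y)\}=\sqrt p\ \tilde{\mathbb E}\big[H_i^{\alpha-1}\psi\{\log(\pi_iH_i/y)\}\big].\tag{D.5}$$

For $|j-i|\le J$ we have $\tilde{\mathbb E}(\pi_j/\pi_i)=\varrho^{|j-i|}$. Hence $\tilde{\mathbb E}H_i$ is bounded and $H_i^{\alpha-1}$ is uniformly integrable. If $i$ is farther than $J$ from the ends of the block, $H_i$ converges in law to a two-sided series $H\ge1$ with finite mean.

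The variable $H_i$ does not involve the middle $p-2J$ coordinates of window $i$. Minus the logarithm of their product is gamma distributed. By Stirling's formula, $\sqrt p$ times its density is bounded, and tends to $(1+\alpha)/\sqrt{2\pi}$ within $o(\sqrt p)$ of $-\log y$. The other coordinates and $\log H_i$ contribute only $O_{\mathbb P}(J)=o_{\mathbb P}(\sqrt p)$ to the argument of $\psi$.

Integrate over the gamma variable first. This shows that (D.5) is uniformly bounded and that, away from the ends of the block, it converges to
$$\frac{1+\alpha}{\sqrt{2\pi}}\ \tilde{\mathbb E}H^{\alpha-1}\int_0^\infty g(x)\,x^{-1-\alpha}dx.$$
Since $J/\ell\to0$ and $k\ell/n\to1$, this proves (D.4). For independent vectors, the same proof applies with $H_i=1$, because $\mathbb E\,\pi_i\pi_j^{\alpha-1}=\varrho^p\,\mathbb E\pi^\alpha$ for all $j\ne i$. ∎
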